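\documentclass[12pt]{article}
\usepackage{latexsym, amsmath, amsfonts, amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\title{\bf The Topological Types of Solution Sets in Generalized Linear Vector Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} Luan and Yen proved that the weakly efficient solutions of a linear vector optimization problem over a generalized convex polyhedron form a finite union of generalized convex polyhedra. We determine which topological spaces occur as such solution sets. The nonempty compact ones are exactly the collapsible piecewise linear sets, so contractibility is not sufficient. All other nonempty ones arise from these by attaching a half-open cylinder and multiplying by a locally convex space. Every $d$-dimensional type is realized with an objective space of dimension $2d+1$ ordered by a polyhedral cone, and this number is best possible for every $d\geq1$. The classification also holds for efficient solution sets with respect to polyhedral cones.
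\end{quote}

\section{Introduction}

When several linear criteria are minimized over a convex polyhedron in $\R^n$, the solutions need not form a convex set. By a theorem going back to Arrow, Barankin and Blackwell \cite{ABB}, the efficient solution set and the weakly efficient solution set are connected unions of faces of the polyhedron. Contractibility theorems for efficient sets of convex problems were obtained by Peleg \cite{Peleg} and Luc \cite{Luc}.

\medskip
A \textit{generalized convex polyhedron} \cite[Definition 2.195]{BS} in a locally convex Hausdorff space is a set cut out of a closed affine subspace by finitely many continuous linear inequalities. Luan and Yen \cite{LY} represented such a set by finitely many points, finitely many directions and a closed linear subspace. They deduced that the weakly efficient solution set of a linear problem over it is a finite union of generalized convex polyhedra, whatever the convex ordering cone is \cite[Theorem 4.5]{LY}. Luan \cite{Luan} treated the efficient solution set and proved that both sets are arcwise connected.

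\medskip
These theorems give necessary conditions only. We ask for the converse: \textit{Which topological spaces are weakly efficient solution sets, and how large must the objective space be in order to produce them?} We have not found either question in the literature, even in finite dimensions.

\medskip
Both are answered here. In the compact case the exact condition is collapsibility in the sense of Whitehead. In general, a nonempty solution set is a collapsible set, with a half-open cylinder attached along a piecewise linear subset, multiplied by a locally convex space. All such spaces occur. If the first factor has dimension $d$, then an objective space of dimension $2d+1$ is enough, however complicated that factor is. The product of $d$ tripods cannot be obtained with a smaller one.

\medskip
The closest earlier work belongs to combinatorial geometry. Our proof of collapsibility is a sweeping argument, of the kind used for nerves of convex covers in \cite{CFS, JN} and for CAT(0) complexes in \cite{AB}. The main work lies in the converse. Van de Vel \cite{vdV} showed that collapsible sets can be given the structure of median cube complexes, and Lawrence \cite{Lawrence} studied the sets of orthants met by a convex set. We use both ideas, but they give no control of the objective space. For that we construct cube complexes whose coordinates can be colored with only $d$ colors. The cubical structure has to be chosen for this purpose, since the number of colors needed by a given median complex is not bounded in terms of its dimension (see \cite{CH}). A related result of Melikhov and Zaj\c{a}c \cite{MZ} embeds every $d$-dimensional collapsible set in a product of $d$ trees, with no convexity requirement.

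\medskip
Section 2 establishes the necessary condition. The colored cube complexes are built in Section 3 and turned into optimization problems in Section 4, which contains the classification. Section 5 shows that $2d+1$ cannot be lowered.

\section{Collapsibility of Weakly Efficient Solution Sets}

Throughout, $X$ and $Y$ are real locally convex Hausdorff spaces, $D\subset X$ is a nonempty generalized convex polyhedron, $M:X\to Y$ is linear and continuous, and $K\subset Y$ is a convex cone with $\inte K\neq\emptyset$. A point $u\in D$ is a \textit{weakly efficient solution} of
\begin{equation*}
{\rm (VLP)}\qquad {\min}_K\{Mx\mid x\in D\}
\end{equation*}
if no $x\in D$ satisfies $Mu-Mx\in\inte K$. It is an \textit{efficient solution} if no $x\in D$ satisfies $Mu-Mx\in K\setminus(-K)$. The two solution sets are denoted by $E^w$ and $E$. (A cone with empty interior would give $E^w=D$, which is also obtained from $Y=\R$, $K=\R_+$, $M=0$.)

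We write $K^*$ for the cone of continuous linear functionals that are nonnegative on $K$, and $S_P(\lambda)$ for the set of minimizers of a linear functional $\lambda$ on a set $P$. For a set $\Lambda$ of functionals, put
$$S_P(\Lambda):=\bigcup_{\lambda\in\Lambda}S_P(\lambda).$$

\begin{Lemma}\label{rep}{\rm (Representation; see \cite[Theorem 2.7]{LY})} There are vectors $u_1,\dots,u_k$, $v_1,\dots,v_l$ and a closed linear subspace $X_1$ of $X$ such that
$$D=\conv\{u_1,\dots,u_k\}+\operatorname{cone}\{v_1,\dots,v_l\}+X_1.$$
\end{Lemma}

\begin{Lemma}\label{scal}{\rm (Scalarization; see \cite[Lemma 4.1 and Remark 4.2]{LY})} One has $E^w=S_D\big(M^*(K^*\setminus\{0\})\big)$.
\end{Lemma}

We abbreviate ``piecewise linear'' to PL. A \textit{compact PL set} is a finite, possibly empty, union of polytopes in a Euclidean space. A \textit{PL $k$-ball} is a set PL homeomorphic to a $k$-simplex. By a \textit{cap} of a PL $k$-ball we mean a PL $(k-1)$-ball contained in its boundary. The \textit{barycenter} $b_\sigma$ of a polytope $\sigma$ is the mean of its vertices.

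\begin{Definition}{\rm (See \cite[Chapter 3]{RS}) A compact PL set $C$ is \textit{collapsible} if there is a chain $C_0\subset\dots\subset C_r=C$ in which $C_0$ is a point and $C_j=C_{j-1}\cup B_j$, where $B_j$ is a PL ball and $B_j\cap C_{j-1}$ is a cap of $B_j$.}
\end{Definition}

Collapsibility is preserved by PL homeomorphisms and implies contractibility. Nonempty polytopes are PL balls, and they are collapsible. The following facts are standard.

\begin{Lemma}\label{PL}{\rm (See \cite[Chapters I and II]{Hudson} and \cite[Chapters 2 and 3]{RS})}

{\rm (a)} Let $C$ be collapsible and let $A\subset C$ be a compact PL set. Then $C$ has a triangulation which contains $A$ as a subcomplex and is built from a vertex by a chain of subcomplexes, each step adding exactly one simplex and one of its facets.

{\rm (b)} A PL homeomorphism between caps of two PL $k$-balls extends to a PL homeomorphism between the balls.

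{\rm (c)} Suppose that a bijection between the cells of two finite polytopal complexes preserves inclusion in both directions. Sending barycenters to barycenters and extending linearly over the barycentric subdivision gives a PL homeomorphism which maps each cell onto the corresponding cell.
\end{Lemma}

We begin with bounded feasible sets.

\begin{Proposition}\label{sweep}
If $P\subset\R^n$ is a nonempty polytope and $\Lambda\subset\R^n$ is a nonempty convex set, then $S_P(\Lambda)$ is collapsible.
\end{Proposition}
{\bf Proof.} Only finitely many faces have the form $S_P(\lambda)$ with $\lambda\in\Lambda$. Choosing one $\lambda$ for each and taking the convex hull, we may assume that $\Lambda$ is a polytope. For a nonempty face $F$ of $P$, let
$$N(F):=\{\lambda\in\R^n\mid F\subset S_P(\lambda)\}.$$
This is the dual of the polyhedral cone $\R_+(P-x)$, for any $x\in\ri F$. The set $S_P(\Lambda)$ is the union of the faces with $N(F)\cap\Lambda\neq\emptyset$. Choose $\delta>0$ such that $\operatorname{dist}(N(F),\Lambda)^2\geq\delta$ for all other faces, and then $\varepsilon>0$ such that $\varepsilon\|\lambda\|^2<\delta$ on $\Lambda$. The function
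$$g(\lambda):=\operatorname{dist}(\lambda,\Lambda)^2+\varepsilon\|\lambda\|^2$$
is differentiable and strongly convex. Let $\lambda_F$ be its unique minimizer on $N(F)$. Then $N(F)\cap\Lambda\ne\emptyset$ if and only if $g(\lambda_F)<\delta$.

List the distinct points $\lambda_F$ with $g(\lambda_F)<\delta$ as $\lambda^1,\dots,\lambda^r$, in such a way that $g(\lambda^1)\leq\dots\leq g(\lambda^r)$. Let $C_j$ be the union of the faces $F$ with $\lambda_F\in\{\lambda^1,\dots,\lambda^j\}$. Thus $C_0=\emptyset$ and $C_r=S_P(\Lambda)$. If $F'\subset F$, then $N(F')\supset N(F)$, so either $\lambda_{F'}=\lambda_F$ or $g(\lambda_{F'})<g(\lambda_F)$. Hence $C_j\setminus C_{j-1}$ is the union of the sets $\ri F$ with $\lambda_F=\lambda^j$.

Put $G_j=S_P(\lambda^j)$ and $u_j=\nabla g(\lambda^j)$, and let $x\in\ri F$. By the optimality condition on a convex cone, $\lambda_F=\lambda^j$ if and only if
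$$\lambda^j\in N(F),\qquad u_j\in\R_+(P-x),\qquad\langle\lambda^j,u_j\rangle=0.$$
Therefore
\begin{equation}\label{layer}
C_j\setminus C_{j-1}=\{x\in G_j\mid x+tu_j\in G_j\ \text{for some }t>0\}.
\end{equation}
This set is nonempty, so $u_j$ is parallel to the affine hull of $G_j$. It follows that the set contains $\ri G_j$, and $C_j=C_{j-1}\cup G_j$.

The cones $N(F)$ cover $\R^n$, so $\lambda^1$ is the global minimizer of $g$. Thus $u_j\neq0$ for $j>1$. For such $j$, formula \eqref{layer} shows that $G_j\cap C_{j-1}$ lies in the relative boundary of $G_j$ and contains exactly one point of each line parallel to $u_j$ that meets $G_j$. Projection along $u_j$ is then a PL homeomorphism of $G_j\cap C_{j-1}$ onto a polytope of dimension $\dim G_j-1$. So $G_j\cap C_{j-1}$ is a cap of $G_j$. Since $C_1=G_1$ is collapsible, so is $C_r$. $\hfill\Box$

\medskip
For compact PL sets $A\subset C$, define
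$$C[A]:=(C\times\{0\})\cup\big(A\times[0,\infty)\big).$$

\begin{Theorem}\label{necessary}
If $E^w\neq\emptyset$, then $E^w$ is homeomorphic to $C[A]\times X_0$, where $C$ is collapsible, $A\subset C$ is a compact PL set, and $X_0$ is a closed linear subspace of $X$. If moreover $E^w$ is compact, then $D$ is finite-dimensional and $E^w$ is itself a collapsible compact PL set.
\end{Theorem}
{\bf Proof.} By Lemma \ref{rep}, $D=P_1+X_1$ with $P_1$ finitely generated. Let $W_1$ be a complement of $X_1$ in $\operatorname{span}P_1+X_1$. Replacing the generators by their components in $W_1$, we may assume that $P_1\subset W_1$. Let $L$ be the lineality space of $P_1$, let $W$ be a complement of $L$ in $W_1$, and put $P=P_1\cap W$ and $X_0=X_1+L$. Then $D=P+X_0$, the convex polyhedron $P$ contains no line, and $X_0$ is closed because $\dim L<\infty$. The projection of $W\oplus X_0$ onto $W$ has closed kernel and finite rank, so it is continuous. Hence addition is a homeomorphism of $W\times X_0$ onto $W\oplus X_0$.

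Fix $y_0\in\inte K$. Every nonzero element of $K^*$ is positive at $y_0$. A functional attains its minimum on $D$ if and only if it vanishes on $X_0$ and is nonnegative on the recession cone $0^+P$. Let $\Lambda$ consist of the restrictions to $W$ of those functionals $M^*y^*$, with $y^*\in K^*$ and $\langle y^*,y_0\rangle=1$, which have these two properties. Then $\Lambda$ is nonempty and convex, and Lemma \ref{scal} gives
$$E^w=S_P(\Lambda)+X_0.$$

Choose a linear function $\ell$ on $W$ which is positive on $0^+P\setminus\{0\}$, and a number $\rho$ exceeding its values at all vertices of $P$. Then $P'=P\cap\{\ell\leq\rho\}$ is a polytope. For $\lambda\in\Lambda$, the face $S_P(\lambda)$ contains a vertex of $P$, so $S_{P'}(\lambda)=S_P(\lambda)\cap P'$. By Proposition \ref{sweep}, the set $C:=S_P(\Lambda)\cap P'$ is collapsible. Put $A=C\cap\{\ell=\rho\}$.

For $t\geq0$, the map $F\mapsto F\cap\{\ell=\rho+t\}$ is an order isomorphism from the unbounded faces of $P$ to the nonempty faces of the polytope $P\cap\{\ell=\rho+t\}$. The vertices of this polytope lie on the unbounded edges of $P$ and depend affinely on $t$. Lemma \ref{PL}(c) therefore gives homeomorphisms
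$$\theta_t:A\to S_P(\Lambda)\cap\{\ell=\rho+t\}$$
such that $\theta_0$ is the identity and $(a,t)\mapsto\theta_t(a)$ is continuous. The latter map is a proper bijection, hence a homeomorphism, of $A\times[0,\infty)$ onto $S_P(\Lambda)\cap\{\ell\geq\rho\}$. Thus $S_P(\Lambda)$ is homeomorphic to $C[A]$.

If $E^w$ is compact, then $X_0=\{0\}$ and $A=\emptyset$, so $D=P$ and $E^w=C$. $\hfill\Box$

\section{Cubical Models of Collapsible Sets}

Fix an integer $d\geq1$. In this section, every collapsible set of dimension at most $d$ is brought into the following form.

\begin{Definition}\label{model}{\rm A set $Q\subset[0,1]^n$, $n\geq0$, is a \textit{$d$-colored model} if there are colors $c(1),\dots,c(n)\in\{1,\dots,d\}$, sets $R_j\subset\{1,\dots,j-1\}$, and numbers $\varepsilon_{ji}\in\{0,1\}$ for $i\in R_j$, such that

(i) $i\in R_j$ whenever $i<j$ and $c(i)=c(j)$;

(ii) $Q=\{x\in[0,1]^n\mid x_i=\varepsilon_{ji}\ \text{whenever}\ x_j>0\ \text{and}\ i\in R_j\}$.}
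\end{Definition}

Such a set contains the origin and is a union of faces of $[0,1]^n$. The nonempty faces contained in $Q$ are called the \textit{cubes of $Q$}. Applying (i) and (ii) at the barycenter of a cube $\sigma$ of $Q$, we see that the coordinates which vary on $\sigma$ have distinct colors. Let $\Gamma(\sigma)$ be the set of the remaining $d-\dim\sigma$ colors. If $\sigma\subset\tau$, then $\Gamma(\tau)\subset\Gamma(\sigma)$.

A vertex coloring of a simplicial complex is \textit{proper} if adjacent vertices have different colors. The complex is \textit{flag} if every set of pairwise adjacent vertices spans a simplex. To \textit{subdivide an edge} is to perform the stellar subdivision at its midpoint. Barycentric subdivisions are flag, and subdividing an edge preserves flagness. Joins are denoted by $*$. The next lemma is a version of the extension theorem for colorings in \cite{IKN}; we prove the form needed here.

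\begin{Lemma}\label{color}
Let $k\geq1$ and let $L$ be a finite, possibly empty, simplicial complex whose simplices have at most $k-1$ vertices. Suppose that $L$ is properly colored with colors from $\{1,\dots,k\}$. After finitely many subdivisions of edges not in $L$, the cone $a*L$ has a proper coloring with colors from $\{1,\dots,k\}$ which extends the given one.
\end{Lemma}
{\bf Proof.} Give $a$ the color $k$. If $k=1$, then $L$ is empty and we are done. Let $k>1$. For every vertex $w$ of $L$ of color $k$, subdivide the edge $aw$ by a vertex $m_w$. No two of these vertices $w$ are adjacent. Hence the closed star of $m_w$ is the union of $a*(m_w*L_w)$ and $w*(m_w*L_w)$, where $L_w$ is the link of $w$ in $L$.

The simplices of $L_w$ have at most $k-2$ vertices, and their colors are less than $k$. By induction, we can subdivide edges of $m_w*L_w$ not in $L_w$ and color the result properly with the colors $1,\dots,k-1$. In the whole complex, $m_w$ and the vertices created in this step are adjacent only to $a$, to $w$, and to their neighbors in the subdivided cone $m_w*L_w$. The edges $aw$ have disappeared, so the resulting coloring is proper. $\hfill\Box$

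\medskip
Let $Q\subset[0,1]^n$ be a $d$-colored model, and let $A$ be a union of cubes of $Q$ with $\dim A\leq d-1$. Denote by $A'$ the barycentric subdivision of $A$. Each $y\in A$ lies in the relative interior of a unique simplex $\conv\{b_{\tau_0},\dots,b_{\tau_r}\}$ of $A'$, where $\tau_0\subsetneq\dots\subsetneq\tau_r$ are cubes. Put $\tau(y):=\tau_0$. For a cube $\sigma\subset A$, define
$$\sigma^*:=\{y\in A\mid\sigma\subset\tau(y)\},\qquad
\dot\sigma^*:=\{y\in A\mid\sigma\subsetneq\tau(y)\}.$$
The set $\sigma^*$ is the usual dual block of $\sigma$. It is a subcomplex of $A'$ and is the cone with apex $b_\sigma$ over $\dot\sigma^*=\bigcup_{\tau\supsetneq\sigma}\tau^*$. It meets every simplex of $A'$ in a face. Consequently, a simplex of any subdivision of $A'$ lies in $\sigma^*$ as soon as its vertices do.

\begin{Lemma}\label{dual}
The complex $A'$ has a flag subdivision $\Delta$ with a proper coloring in which the color of every vertex $w$ belongs to $\Gamma(\tau(w))$.
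\end{Lemma}
{\bf Proof.} We treat the cubes $\sigma\subset A$ in order of nonincreasing dimension. At the turn of $\sigma$, we subdivide only edges lying in $\sigma^*$ but not in $\dot\sigma^*$, and we complete a proper coloring of $\sigma^*$ with colors from $\Gamma(\sigma)$.

If $\tau$ precedes $\sigma$, then $\tau^*\cap\sigma^*\subset\dot\sigma^*$. Hence the turn of $\sigma$ does not change the earlier blocks, and at its beginning $\sigma^*$ is still triangulated as $b_\sigma*L$, where $L$ triangulates $\dot\sigma^*$. Each simplex of $L$ lies in a block $\tau^*$ with $\tau\supsetneq\sigma$. So $L$ is already properly colored with colors from $\Gamma(\sigma)$. Since $\dim A\leq d-1$, its simplices have at most $d-1-\dim\sigma=|\Gamma(\sigma)|-1$ vertices. Thus Lemma \ref{color} carries out the turn. The vertices $w$ colored during it satisfy $\tau(w)=\sigma$.

Every edge of the final complex $\Delta$ lies in some block, so the coloring is proper. Only edges have been subdivided, so $\Delta$ is flag. $\hfill\Box$

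\medskip
Let $w_1,\dots,w_m$ be the vertices of $\Delta$, with $m=0$ if $A=\emptyset$. For a simplex $\nu$ of $\Delta$ and an interval $I$, let $I^\nu$ be the set of $\xi\in\R^m$ such that $\xi_l\in I$ if $w_l\in\nu$, and $\xi_l=0$ otherwise. Call a pair $(\sigma,\nu)$ \textit{admissible} if $\sigma\subset A$ is a cube and $\nu$ is a nonempty simplex of $\Delta$ lying in $\sigma^*$. Taking unions over all admissible pairs, put
\begin{equation}\label{Z}
Z:=\bigcup\sigma\times[0,1]^\nu,\qquad Z_\infty:=\bigcup\sigma\times[0,\infty)^\nu,\qquad Q_A:=(Q\times\{0\})\cup Z.
\end{equation}
Both $Z$ and $Z_\infty$ meet $Q\times\{0\}$ exactly in $A\times\{0\}$.

\begin{Proposition}\label{collar}
The set $Q_A\subset[0,1]^{n+m}$ is a $d$-colored model. Moreover, there are a PL homeomorphism $Z\to A\times[0,1]$ and a homeomorphism $Z_\infty\to A\times[0,\infty)$, both sending $(x,0)$ to $(x,0)$ for all $x\in A$.
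\end{Proposition}
{\bf Proof.} A simplex $\nu$ lies in $\sigma^*$ if and only if $\sigma\subset\tau(w)$ for all its vertices $w$. We apply this to the smallest cube $\sigma$ containing a given point $x$, and use that $\Delta$ is flag. It follows that $(x,\xi)\in[0,1]^{n+m}$ belongs to $Q_A$ if and only if $x\in Q$, the vertices $w_l$ with $\xi_l>0$ are pairwise adjacent, and $x\in\tau(w_l)$ whenever $\xi_l>0$.

Keep the data of $Q$ for the indices $j\leq n$, and give the index $n+l$ the color of $w_l$. Let $R_{n+l}$ consist of the coordinates $i\leq n$ that are constant on $\tau(w_l)$, with their constant values prescribed, and of the indices $n+l'$ such that $l'<l$ and $w_{l'}$ is not adjacent to $w_l$, with the value $0$ prescribed. Then Definition \ref{model}(ii) describes $Q_A$. Condition (i) holds because the color of $w_l$ lies in $\Gamma(\tau(w_l))$ and the coloring of $\Delta$ is proper.

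Next, the joins $(\sigma\times\{0\})*(\nu\times\{2\})$ of the admissible pairs, together with their faces, form a polytopal complex with union $A\times[0,2]$. Indeed, with $A'$ in place of $\Delta$, this complex is obtained by induction on $\dim\tau$, by regarding the prism $\tau\times[0,2]$ as the cone with apex $(b_\tau,2)$ over $(\tau\times\{0\})\cup(\partial\tau\times[0,2])$. Passing from $A'$ to $\Delta$ subdivides the second factors of the joins.

Cutting at height $1$ gives a complex with union $A\times[0,1]$. Its nonempty cells are the cubes $\sigma\times\{0\}$ and, for each admissible pair, the part of the join of height at most $1$ and the slice of the join at height $1$. On the other hand, writing $|\xi|=\sum_l\xi_l$, the set $Z_1:=\{(x,\xi)\in Z\mid|\xi|\leq1\}$ is a complex with the cells
$$\sigma\times\{0\},\qquad\sigma\times\{\xi\in[0,1]^\nu\mid|\xi|\leq1\},\qquad\sigma\times\{\xi\in[0,1]^\nu\mid|\xi|=1\}.$$
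The faces of a join are the joins of faces, and the faces of a product are the products of faces. So the two lists of cells have the same inclusions. Lemma \ref{PL}(c) yields a PL homeomorphism $Z_1\to A\times[0,1]$ which fixes $A\times\{0\}$ and maps the part where $|\xi|=1$ onto $A\times\{1\}$.

Finally, triangulate $[0,1]^m$ according to the order of the coordinates. Send $0$ to $0$, send every other vertex $\xi$ to $\xi/|\xi|$, and extend linearly. This is a PL homeomorphism onto the simplex $\{\xi\geq0\mid|\xi|\leq1\}$ which preserves the set of positive coordinates. Applied to the second variable, it maps $Z$ onto $Z_1$. Likewise, $\xi\mapsto\xi/(1+|\xi|)$ maps $Z_\infty$ homeomorphically onto the part of $Z_1$ where $|\xi|<1$, and this part corresponds to $A\times[0,1)$. $\hfill\Box$

\begin{Theorem}\label{cubulation}
Let $C$ be collapsible with $\dim C\leq d$, and let $A\subset C$ be a compact PL set. There is a PL homeomorphism of $C$ onto a $d$-colored model which maps $A$ onto a union of cubes.
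\end{Theorem}
{\bf Proof.} Take the chain of subcomplexes $C_0\subset\dots\subset C_r=C$ from Lemma \ref{PL}(a). We construct PL homeomorphisms of the sets $C_j$ onto $d$-colored models which map every simplex onto a union of cubes. For the point $C_0$, take $n=0$.

Suppose that $h:C_{j-1}\to Q$ has been constructed, and that $C_j$ arises by adding a $k$-simplex $s$ and its facet $t$. The set $s\cap C_{j-1}$ is the union of the other facets of $s$, which is a cap of $s$. Its image $B$ under $h$ is a PL $(k-1)$-ball and a union of cubes, with $k-1\leq d-1$. Form $Q_B=(Q\times\{0\})\cup Z$ as in \eqref{Z}. By Proposition \ref{collar}, $Q_B$ is a $d$-colored model and $Z$ is a PL $k$-ball with cap $B\times\{0\}$. By Lemma \ref{PL}(b), $h$ extends to a PL homeomorphism $C_j\to Q_B$ with $h(s)=Z$. The boundary $\partial Z$ is a union of cubes. Hence so is $h(t)$, which is the closure of $\partial Z\setminus(B\times\{0\})$. $\hfill\Box$

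\section{Realization by Linear Vector Optimization Problems}

We now spend two dimensions of the objective space on each color, and one more on homogenization.

\begin{Proposition}\label{realize}
Let $Q\subset[0,1]^n$ be a $d$-colored model. There are a linear map $M:\R^n\to\R^{2d+1}$ and a pointed polyhedral cone $K\subset\R^{2d+1}$ with nonempty interior such that

{\rm (a)} $S_{[0,1]^n}(M^*y^*)$ is a cube of $Q$ for every $y^*\in K^*\setminus\{0\}$;

{\rm (b)} every cube of $Q$ has this form for some $y^*$ that is positive on $K\setminus\{0\}$;

{\rm (c)} $M$ is injective on $Q$.
\end{Proposition}
{\bf Proof.} Let $V=Q\cap\{0,1\}^n$. We shall choose $a_j\in\R$ and $\eta_j,\kappa_j>0$ for $j\leq n$, and $t^v\in\R^d$ for $v\in V$. They determine points of $\R^{2d}$ and affine functions on $\R^{2d}$ by
$$z^v:=\big(t^v_1,(t^v_1)^2,\dots,t^v_d,(t^v_d)^2\big),\qquad
f_j(z):=\eta_j-a_j^2+2a_jz_{2c(j)-1}-z_{2c(j)}.$$
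Thus $f_j(z^v)=\eta_j-(t^v_{c(j)}-a_j)^2$. We require that, for all $v,v'\in V$,
\begin{align}
&(2v_j-1)f_j(z^v)>0&&\text{for all }j,\label{sign}\\
&f_j(z^v)<\kappa_j(2\varepsilon_{ji}-1)f_i(z^v)&&\text{for all }j\text{ and }i\in R_j,\label{dom}\\
&t^v_k=t^{v'}_k&&\text{if }v_j=v'_j\text{ for all }j\text{ of color }k.\label{same}
\end{align}

The choice is made by induction on $n$. For $n=0$, take $t^v=0$. Suppose that it has been made for the model defined by the indices $j<n$, with vertex set $U$. Put
$$U_1=\{u\in U\mid u_i=\varepsilon_{ni}\ \text{for all }i\in R_n\},$$
so that $V=(U\times\{0\})\cup(U_1\times\{1\})$. Let $k=c(n)$. By Definition \ref{model}(i), the elements of $U_1$ agree in all coordinates of color $k$. By \eqref{same}, the numbers $t^u_k$ with $u\in U_1$ have a common value $b$. (If $U_1=\emptyset$, take $b=0$.)

Set $t^{(u,0)}=t^u$ for $u\in U$. For $u\in U_1$, obtain $t^{(u,1)}$ from $t^u$ by replacing its $k$-th coordinate with $a_n$. Here $a_n$ is chosen different from all $t^u_k$, $u\in U$, and so close to $b$ that the strict inequalities \eqref{sign} and \eqref{dom} with $j<n$ hold for every $v\in V$. Condition \eqref{same} is preserved. Put
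$$\delta:=\min_{u\in U}(t^u_k-a_n)^2>0.$$
Since $f_i(z^v)\neq0$ for $i<n$, we can choose first $\kappa_n>0$ and then $\eta_n\in(0,\delta/2)$ so that
$$\eta_n<\kappa_n|f_i(z^v)|<\delta/2\qquad\text{for all }i<n,\ v\in V.$$
If $v_n=0$, then $f_n(z^v)\leq\eta_n-\delta<-\delta/2$. If $v_n=1$, then $f_n(z^v)=\eta_n$, and $(2\varepsilon_{ni}-1)f_i(z^v)=|f_i(z^v)|$ for $i\in R_n$. In both cases \eqref{sign} and \eqref{dom} hold for $j=n$. This completes the induction.

The set
$$\Omega:=\{z\in\R^{2d}\mid f_j(z)<\kappa_j(2\varepsilon_{ji}-1)f_i(z)\ \text{for all }j\text{ and }i\in R_j\}$$
is open and convex, and contains all the points $z^v$. Choose a polytope $\Lambda\subset\Omega$ containing these points in its interior. Define $K$ and $M$ by
\begin{gather*}
K:=\{y\in\R^{2d+1}\mid\langle(1,z),y\rangle\geq0\ \text{for all }z\in\Lambda\},\\
\langle(1,z),Mx\rangle=-\sum_{j=1}^nf_j(z)x_j\qquad\text{for all }z\in\R^{2d}.
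\end{gather*}
Then $K$ is polyhedral, $(1,0,\dots,0)\in\inte K$, and $K^*=\R_+(\{1\}\times\Lambda)$. An affine function which is nonnegative on $\Lambda$ and vanishes at an interior point is zero. So $(1,z)$ is positive on $K\setminus\{0\}$ for $z\in\inte\Lambda$; in particular, $K$ is pointed. The minimizers of $M^*(1,z)$ on $[0,1]^n$ form the face
$$\sigma_z:=\{x\in[0,1]^n\mid x_j=1\text{ if }f_j(z)>0,\ \ x_j=0\text{ if }f_j(z)<0\}.$$

To prove (a), let $z\in\Lambda$, $x\in\sigma_z$, $x_j>0$ and $i\in R_j$. Then $f_j(z)\geq0$. As $z\in\Omega$, we get $(2\varepsilon_{ji}-1)f_i(z)>0$, whence $x_i=\varepsilon_{ji}$. Thus $\sigma_z\subset Q$.

For (b), we show by induction on the dimension that each cube $\sigma$ of $Q$ equals $\sigma_z$ for some $z\in\inte\Lambda$. For vertices this is \eqref{sign}. If the coordinate $x_j$ varies on $\sigma$, write the facets of $\sigma$ on which $x_j=0$ and $x_j=1$ as $\sigma_{z'}$ and $\sigma_{z''}$. Then $f_j(z')<0<f_j(z'')$, while every other $f_i$ has the same sign, possibly zero, at $z'$ and $z''$. The zero $z$ of $f_j$ on the segment $[z',z'']$ satisfies $\sigma_z=\sigma$.

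For (c), let $x,x'\in Q$ and $Mx=Mx'$. Choose $z\in\Lambda$ with $x\in\sigma_z$. Then $x'\in\sigma_z$ as well, so the indices $j$ with $x_j\neq x'_j$ have distinct colors. For such an index, the coefficient of the variable $z_{2c(j)}$ in the zero function $\sum_i(x_i-x_i')f_i$ would be $x_j'-x_j\ne0$. Hence $x=x'$. $\hfill\Box$

\medskip
We can now give the classification.

\begin{Theorem}\label{main}
A nonempty topological space is homeomorphic to the weakly efficient solution set of some problem {\rm (VLP)} if and only if it is homeomorphic to
$$C[A]\times X_0,$$
where $C$ is a collapsible compact PL set, $A\subset C$ is a compact PL set, and $X_0$ is a locally convex Hausdorff space. If $\dim C[A]\leq d$, then the problem can be chosen with
$$D=[0,1]^n\times[0,\infty)^m\times X_0,\qquad Y=\R^{2d+1},$$
with $K$ pointed and polyhedral, and with $E=E^w$.
\end{Theorem}
{\bf Proof.} {\it Necessity:} This is Theorem \ref{necessary}.

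{\it Sufficiency:} We have $\dim C\leq d$ and $\dim A\leq d-1$. By Theorem \ref{cubulation}, we may assume that $C$ is a $d$-colored model $Q\subset[0,1]^n$ and that $A$ is a union of cubes. Apply Proposition \ref{realize} to the model $Q_A\subset[0,1]^{n+m}$. Extend $M$ to $X=\R^{n+m}\times X_0$ by zero on $X_0$, and take $D$ as in the statement.

Let $y^*\in K^*\setminus\{0\}$. The functional $M^*y^*$ attains its minimum on $D$ if and only if its coefficients with indices $n+1,\dots,n+m$ are nonnegative. This happens exactly when $S_{[0,1]^{n+m}}(M^*y^*)$ has the form $\sigma\times[0,1]^\nu$, with $\nu$ possibly empty, and then
$$S_D(M^*y^*)=\sigma\times[0,\infty)^\nu\times X_0.$$
By Proposition \ref{realize}(a),(b), the faces $\sigma\times[0,1]^\nu$ which occur are precisely those contained in $Q_A$. Lemma \ref{scal} gives
$$E^w=\big((Q\times\{0\})\cup Z_\infty\big)\times X_0,$$
which is homeomorphic to $Q[A]\times X_0$ by Proposition \ref{collar}.

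By Proposition \ref{realize}(b), each point of $E^w$ minimizes on $D$ a functional $M^*y^*$ with $y^*$ positive on $K\setminus\{0\}$, so it is efficient. Conversely, $E\subset E^w$ because $\inte K\subset K\setminus(-K)$. $\hfill\Box$

\begin{Remark}{\rm Let $K=\{y\mid\langle y_r^*,y\rangle\geq0,\ r=1,\dots,q\}$ with all $y_r^*\ne0$. Then $E$ and $E^w$ are the solution sets for the $q$ criteria $M^*y_r^*$ and the cone $\R^q_+$. So all the spaces in Theorem \ref{main} occur for the usual Pareto order, although we claim no bound on $q$. Moreover, the image of $D$ under the $q$ criteria is a convex polyhedron, whose efficient points are exactly the minimizers of weighted sums with positive weights \cite{Isermann}. Thus $E=S_D(\Lambda)$ for a convex set $\Lambda\subset X^*$, and the proof of Theorem \ref{necessary} applies to $E$. Hence, for polyhedral ordering cones, the nonempty efficient solution sets have the same classification.}
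\end{Remark}

In the compact case the classification holds up to PL homeomorphism. It also describes the complexes of bounded faces of convex polyhedra, for which see \cite{HJP}.

\begin{Corollary}\label{compact}
For a nonempty compact PL set $C$ with $\dim C\leq d$, the following properties are equivalent:

{\rm (a)} $C$ is collapsible;

{\rm (b)} $C$ is PL homeomorphic to the set $E^w$ of some problem {\rm (VLP)};

{\rm (c)} $C$ is PL homeomorphic to the union of the bounded faces of a convex polyhedron in $\R^{2d+1}$.
\end{Corollary}
{\bf Proof.} Assume (a). By Theorem \ref{cubulation}, $C$ is PL homeomorphic to a $d$-colored model $Q$. With $M$ and $K$ from Proposition \ref{realize} and $D=[0,1]^n$, we have $E^w=Q$, which gives (b). The nonempty bounded faces of $M(D)+K$ are the sets $M(S_D(M^*y^*))$ with $y^*$ positive on $K\setminus\{0\}$. Their union is $M(Q)$, so (c) follows from Proposition \ref{realize}(c).

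Theorem \ref{necessary} shows that (b) implies (a). Finally, let $P$ be a convex polyhedron as in (c), and let $P_0$ be the convex hull of its vertices. The union of the bounded faces of $P$ is $S_{P_0}(\Lambda)$, where $\Lambda$ is the convex set of functionals that are positive on $0^+P\setminus\{0\}$. So (c) implies (a) by Proposition \ref{sweep}. $\hfill\Box$

\begin{Example}{\rm The dunce hat is a compact contractible PL set of dimension two \cite{Zeeman}. At none of its points is it locally homeomorphic to a closed half-space at a boundary point. Every collapsible set other than a singleton has such a point, namely the barycenter of the last facet added in Lemma \ref{PL}(a). Hence no weakly efficient solution set is homeomorphic to the dunce hat. On the other hand, the cone over any compact PL set is collapsible, so every local PL singularity occurs in some solution set.}
\end{Example}

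\begin{Example}\label{tripod}{\rm Let $D=[0,1]^3$, $K=\R^3_+$, and $(Mx)_i=2(x_1+x_2+x_3)-3x_i$. For weights $p_i\geq0$ with sum $1$, the coefficient of $x_i$ in the weighted sum of the criteria is $2-3p_i$. It is nonpositive for at most one $i$, and it vanishes when $p_i=2/3$. So $E^w$ is the \textit{tripod}
$$T:=\{x\in[0,1]^3\mid\text{at most one coordinate of }x\text{ is positive}\}.$$
This is a $1$-colored model. We call its three edges the \textit{legs}.}
\end{Example}

\section{The Dimension of the Objective Space}

The product $T^d$ of $d$ tripods has dimension $d$ and is a $d$-colored model, with one color for each factor. It is therefore a weakly efficient solution set with $Y=\R^{2d+1}$. It is known that $T^d$ does not embed in $\R^{2d-1}$; see \cite{Skopenkov}. This alone gives no lower bound for $\dim Y$, since $M$ may identify different solutions. We adapt the classical Borsuk--Ulam argument for such nonembedding theorems, which goes back to Flores, so as to allow for these identifications.

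\begin{Theorem}\label{sharp}
If the weakly efficient solution set of {\rm (VLP)} is homeomorphic to $T^d$, then $\dim Y\geq2d+1$.
\end{Theorem}
{\bf Proof.} Let $h:T^d\to E^w$ be a homeomorphism. By Theorem \ref{necessary}, $D$ is a finite-dimensional convex polyhedron. Let $F_1,\dots,F_r$ be the maximal ones among its faces $S_D(M^*y^*)$, $y^*\in K^*\setminus\{0\}$. Their union is $E^w$. The set $\ri F_i$ meets no other $F_j$, so it is open in $E^w$. Call a product of $d$ legs a \textit{box}.

First, each set $h^{-1}(F_i)$ lies in a box. Indeed, let $\Sigma$ be the set of points of $T^d$ having at least one component equal to $0$. At the points of a dense subset of $\Sigma$, the space $T^d$ consists locally of three $d$-dimensional half-spaces glued along their boundary. By invariance of domain, it is not locally Euclidean there. Being locally Euclidean is an open condition, so it fails at every point of $\Sigma$. The open set $h^{-1}(\ri F_i)$ is connected and locally Euclidean. It thus lies in one component of $T^d\setminus\Sigma$, and the closure of that component is a box.

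Second, we claim that
\begin{equation}\label{boxes}
\text{if }Mh(x)=Mh(x'),\text{ then every box containing }x\text{ contains }x'.
\end{equation}
Let $x$ belong to a box $B$. It is the limit of a sequence in $B\setminus\Sigma$, and infinitely many terms of this sequence lie in the same closed set $h^{-1}(F_i)$. These terms belong to no other box, so $x\in h^{-1}(F_i)\subset B$. Since $F_i$ has the form $S_D(M^*y^*)$ and $Mh(x')=Mh(x)$, we also have $h(x')\in F_i$. This proves \eqref{boxes}.

Let $H=\{z\in\R^3\mid z_1+z_2+z_3=0\}$, and let $\mu(z)$ be the median of the three coordinates of $z$. For $z\in H$ with $\|z\|\leq1$, put
$$\psi(z):=\tfrac12\big(\max\{z_i-\mu(z),0\}\big)_{i=1,2,3}\in T.$$
The map $\psi$ is continuous. The vectors $\psi(z)$ and $\psi(-z)$ have disjoint supports, and they are not both zero unless $z=0$. Hence, for $z\neq0$, some leg contains exactly one of them. On the unit sphere of the $2d$-dimensional space $H^d$, define
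$$\Psi(z^1,\dots,z^d):=\big(\psi(z^1),\dots,\psi(z^d)\big)\in T^d.$$
For every $z$ on this sphere, some box contains exactly one of $\Psi(z)$ and $\Psi(-z)$.

Suppose now that $\dim Y\leq2d$. Take $y_0\in\inte K$. Since $E^w\neq\emptyset$, we have $y_0\neq0$. Let $\pi$ be the quotient map onto $Y/\R y_0$, a space of dimension at most $2d-1$. By the Borsuk--Ulam theorem, the continuous map $\pi\circ M\circ h\circ\Psi$ takes the same value at some pair of antipodal points $z$ and $-z$. That is,
$$Mh(\Psi(z))-Mh(\Psi(-z))=ty_0$$
for some $t\in\R$. Both $h(\Psi(z))$ and $h(\Psi(-z))$ are weakly efficient, so $t=0$. By \eqref{boxes}, the points $\Psi(z)$ and $\Psi(-z)$ lie in the same boxes, a contradiction. $\hfill\Box$

\end{document}
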